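# Mean Field Control of Load-Dependent Networks: How Long Can One Do Without Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes in which $N$ objects move, one at a time, among $S$ states under a common action. The throughput of a link depends only on the action and on the load of the state that it leaves. Over a fixed horizon $T$, open-loop control computed from the mean field limit is known to be asymptotically optimal. We determine how fast $T$ may grow with $N$ before this fails, in the worst case over networks, for time-averaged Lipschitz rewards. The threshold is of order $\log N$ for general $C^1$ throughputs and $\sqrt N$ for nondecreasing ones. It is of order $N$ if the active links have increasing throughputs with uniformly log-Lipschitz derivatives. In this last case feedback gains $O(\sqrt{ST/N})$ for $T\ge1$, with no assumption of stability or connectivity. For independent objects with $K$ actions and an action-independent linear reward, $S$ can be replaced by $\log K$. Explicit networks attain these rates.

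**Keywords:** mean field, Markov decision process, open-loop control, closed queueing network.

## 1 Introduction

This paper is about the length of time for which a large system can be controlled without being observed.

Take $N$ objects whose transitions all depend on one action, chosen by a central controller. Gast, Gaujal and Le Boudec [7] showed that, as $N$ grows, the optimal reward converges to that of a controlled ordinary differential equation (ODE). In particular, a schedule of actions fixed in advance is asymptotically as good as any feedback policy. Their proof compares the system with the ODE driven by the random actions that the controller actually takes.

Their bound grows exponentially with the horizon $T$, so it is informative up to times of order $\log N$. Beyond this there is a real obstacle. The system keeps producing fluctuations of size $N^{-1/2}$, and a controller who sees them can try to retain the favorable ones. We ask how long it takes to turn them into a macroscopic gain.

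### Contributions

We answer this question for closed networks with load-dependent service and controlled routing. The *throughput* of a link is the flow that it carries, as a function of the load at its origin. The table gives the worst-case gain of feedback over open-loop control, per unit of time, for $T\ge 1$. The constants depend on the number of states and, in the last line, on the log-Lipschitz constant.

| Throughputs | Gain of feedback | Threshold for $T$ |
|---|---|---|
| arbitrary $C^1$ | at most $e^{O(T)}/\sqrt N$ | $\log N$ |
| nondecreasing | of order $\min(1,T/\sqrt N)$ | $\sqrt N$ |
| zero, or increasing with log-Lipschitz derivative | of order $\min(1,\sqrt{T/N})$ | $N$ |

The main result is the last line. In the last two lines the ODE is nonexpansive, but it need not be contracting: the controller may cut links, and may do so differently after every jump. Nonexpansiveness lets errors of size $N^{-1/2}$ add up once per unit of time, and we show that this really happens when a server saturates. In the last line no policy can make them add up in this way. The proof rests on a Harnack-type inequality for the linearized ODE, uniform in time and in the control.

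For independent objects and linear rewards we also find the joint dependence on all parameters. If the controlled rate matrices are mixtures of $K$ fixed ones, the worst-case gain is of order
$$\min\Big\{1,\sqrt{T\min(S,\log K)/N}\Big\}.$$

The first line of the table, and the upper bound in the second, follow from familiar arguments. They are included to complete the comparison.

### Related Work

The closest work is [7]. It covers more general interactions than ours and, for intensity $1/N$, bounds the difference of values by $e^{O(T)}N^{-1/3}$. Later work has sharpened the dependence on $N$, mostly for models in which each object receives its own action. Cecchin [4] obtains $N^{-1/2}$ for finitely many states, and Munoz [12] obtains optimal rates in continuous space, both over a fixed horizon. Motte and Pham [11] treat discounted problems, with an exponent that in general deteriorates as the discount factor tends to one.

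The long-time estimates that we know of rely on stability. Prodhomme [14] reaches nearly exponential times for uncontrolled chains near an exponentially stable equilibrium. Bayraktar and Jian [2] obtain horizon-independent bounds for linear-quadratic problems with a turnpike property. Our networks need not forget their initial state, and horizon-independent bounds are false for them.

Independent objects under a common action are studied in [5, 8], where the question is whether a target can be reached almost surely. There, all objects move at each decision. With $K$ actions and $T$ rounds, a union bound over the $K^T$ action sequences limits the gain of feedback to $O(\sqrt{T\log K/N})$. In the scaling of [7] the controller makes $NT$ decisions, and this argument gives nothing.

Our two main examples are Maxwell demons. They are related to the feedback ratchet of Cao, Dinis and Parrondo [3], and to the strategy of handling objects one at a time in [8, Example 1].

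Several tools are borrowed. Nonexpansiveness of monotone conservative flows is classical [6]. Comparison with an ordered family of solutions comes from Kruzhkov's entropies and their adapted versions [9, 1]. Our barrier on the masses of subsets resembles the Lovász–Simonovits curve [10]. The random sampling of actions in Section 5.4 is a form of Maurey's method [13].

### Structure of the paper

Section 2 defines the model. Section 3 states the results and explains how they are derived. Section 4 gives applications and the extremal networks. Section 5 contains the proofs, and Section 6 lists some open questions.

## 2 Notations and Definitions

Measures are row vectors, $\|\cdot\|$ is the $\ell^1$ norm, and $(e_i)$ is the canonical basis. Inequalities, squares and positive parts of vectors are taken coordinatewise. A *rate matrix* has nonnegative off-diagonal entries and zero row sums.

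### 2.1 System with $N$ Objects

Each object has a state in $\{1,\dots,S\}$, where $S\ge2$. Let $M_i(k)$ be the fraction of objects in state $i$ at step $k$, and let $M(0)=m_0$ be deterministic. Actions belong to a compact metric space $\mathcal A$. For $i\ne j$ we are given a throughput $g_{ij}:[0,1]\times\mathcal A\to[0,\infty)$.

At each step one object is chosen uniformly. If it is in state $i$ and the action is $a$, it moves to $j$ with probability $g_{ij}(M_i(k),a)/M_i(k)$. Thus
$$M(k+1)=M(k)+\frac{e_j-e_i}{N}\quad\text{with probability } g_{ij}(M_i(k),a),$$
and $M$ is unchanged with the remaining probability. Step $k$ occupies the time slot $I_k=[k/N,(k+1)/N)$. There are $H$ steps, and the horizon is $T=H/N$.

### 2.2 Action, Reward and Policy

At step $k$ a *policy* $\pi$ chooses, from the whole history and possibly at random, a measurable function $A:I_k\to\mathcal A$. The action applied is the value of $A$ at an independent uniform point of $I_k$. Ordinary policies are those for which $A$ is constant on each slot. The extension is only a form of randomization, so it does not change the optimal value. We write $\mathcal F_k$ for the information available once $A$ has been chosen on $I_k$.

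Given a reward $r(m,a)$, the value per unit of time is
$$V^N_\pi=\frac1T\,\mathbb E\int_0^T r\big(M(\lfloor Nt\rfloor),A(t)\big)\,dt,\qquad V^N_*=\sup_\pi V^N_\pi .$$
An *action function* is a deterministic measurable map $\alpha:[0,T]\to\mathcal A$. It defines the open-loop policy $A=\alpha$, whose value is denoted $V^N_\alpha$. The gain of feedback is
$$\mathrm{Gap}^N=V^N_*-\sup_\alpha V^N_\alpha .$$

### 2.3 Limiting System

The mean field trajectory $\phi_t(\alpha)$ is the solution, started at $m_0$, of
$$\dot m=f(m,\alpha(t)),\qquad f(m,a)=\sum_{i\ne j}g_{ij}(m_i,a)(e_j-e_i).\tag{1}$$
Its value is $v_\alpha=\frac1T\int_0^Tr(\phi_t(\alpha),\alpha(t))\,dt$, and $v_*=\sup_\alpha v_\alpha$.

Following [7], we couple the system under a policy with the ODE driven by the same random actions, and set
$$\Delta(k)=\|M(k)-\phi_{k/N}(A)\| .$$

### 2.4 Summary of Assumptions

A prime denotes the derivative with respect to the load. Assumption (A1) is in force throughout. The others are used only where stated.

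**(A1) (Regularity)** The functions $g_{ij}$, $g'_{ij}$ and $r$ are continuous, and
$$g_{ij}(0,a)=0,\qquad \sum_{j\neq i}|g'_{ij}(x,a)|\le1,\qquad |r(m,a)-r(m',a)|\le\|m-m'\| .$$

**(A2) (Monotonicity)** $g'_{ij}\ge0$ for all $i\neq j$.

**(A3) (Strict monotonicity)** There is $L\ge0$ such that, for all $i\ne j$ and all $x,y,a$,
$$0\le g'_{ij}(x,a)\le e^{L|x-y|}g'_{ij}(y,a).$$

**(A4) (Independent objects)** $g_{ij}(x,a)=xQ_{ij}(a)$, where every rate matrix $Q(a)$ lies in the convex hull of $K\ge2$ fixed rate matrices with exit rates at most $1$. The reward is $r(m,a)=\langle m,\rho\rangle$, with $\max_i|\rho_i|\le1$.

Assumption (A3) says that, under each action, a link is either closed or has a positive derivative whose logarithm is $L$-Lipschitz. It implies (A2), and (A4) implies (A3) with $L=0$.

By (A1), $\sum_jg_{ij}(x,a)\le x$. Also, on the simplex, $\|f\|\le2$ and $f$ is $2$-Lipschitz in $m$. Hence, if a solution of (1) driven by $A$ goes from a probability vector $x$ to $\hat x$ during the slot $I_k$, then
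$$\Big\|\hat x-x-\int_{I_k}f(x,A(t))\,dt\Big\|\le\frac2{N^2}.\tag{2}$$

## 3 Mean Field Convergence over Long Horizons

### 3.1 Main Results

The starting point is the argument of [7]. The martingale part of $M$ has increments of Euclidean variance at most $2/N^2$, so Doob's and Grönwall's inequalities give
$$\mathbb E\max_{k\le H}\Delta(k)\le e^{2T}\big(\sqrt{8ST/N}+2T/N\big).$$
This tends to zero when $T=o(\log N)$. Our main theorem replaces $\log N$ by $N$.

**Theorem 1 (Strictly monotone networks).** *Assume (A1) and (A3). For every policy and all $N$, $T$ and $\varepsilon>0$,*
$$\mathbb P\Big(\max_{k\le H}\Delta(k)\ge\varepsilon\Big)\le\frac{200\,e^{2L}S\,(1+T)}{N\varepsilon^2}.$$

When throughputs may saturate, a factor $T$ is lost.

**Theorem 2 (Monotone networks).** *Assume (A1) and (A2). For every policy and all $N$, $T$ and $\varepsilon>0$,*
$$\mathbb P\Big(\max_{k\le H}\Delta(k)\ge\varepsilon\Big)\le\frac{24\,S\,T(1+T)}{N\varepsilon^2}.$$

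**Corollary 3 (Convergence of the value).** *Assume (A1). Set $B=30e^L\sqrt{S(1+T)/N}$ if (A3) holds, or $B=12(1+T)\sqrt{S/N}$ if (A2) holds. Then $|V^N_\pi-\mathbb E\,v_A|\le B$ for every policy. Consequently, for every action function $\alpha$,*
$$|V^N_*-v_*|\le B,\qquad V^N_*-V^N_\alpha\le v_*-v_\alpha+2B,\qquad \mathrm{Gap}^N\le2B .$$

For independent objects there is also a bound that does not involve the number of states.

**Theorem 4 (Independent objects).** *Under (A1) and (A4), the conclusions of Corollary 3 hold with $B=12\sqrt{(1+T)\log K/N}$.*

The next result shows that these rates and thresholds cannot be improved.

**Theorem 5 (Sharpness).** *There are absolute constants $c,C>0$ such that the following hold for all $T\ge1$ and all even $N$.*

1. *For each $d\ge1$ there is a network satisfying (A1) and (A4), with $S=2d+2$ and $K=2^{d+1}$, such that $\mathrm{Gap}^N\ge c\min\{1,\sqrt{dT/N}\}$ whenever $N\ge Cd$.*
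2. *There is a four-state network satisfying (A1) and (A2) such that $\mathrm{Gap}^N\ge c\min\{1,T/\sqrt N\}$ whenever $N\ge C$.*
3. *There is a two-state network satisfying (A1) such that $\mathrm{Gap}^N\ge1/10$ whenever $N\ge C$ and $T\ge C\log N$.*

*The networks, rewards and initial conditions do not depend on $N$ or $T$. In each case $V^N_\alpha=v_\alpha=0$ for all $\alpha$, so that $\mathrm{Gap}^N=V^N_*-v_*$.*

Given $S,K\ge4$, $T\geq 1$ and an even $N\geq C$, apply part 1 with
$$d=\min\{\lfloor S/2\rfloor-1,\ \lfloor\log_2K\rfloor-1,\ \lfloor N/C\rfloor\},$$
adding unused states if necessary. Together with Corollary 3 and Theorem 4, this shows that the worst-case gap under (A4) is $\min\{1,\sqrt{T\min(S,\log K)/N}\}$, up to absolute constants.

### 3.2 Derivation of Main Results

Assume (A2). Extend each $g_{ij}(\cdot,a)$ to $\mathbb R$ by its tangents at $0$ and $1$. The assumptions on $g'_{ij}$ are preserved, and (1) can now be started from nonnegative vectors of any mass. Such solutions remain nonnegative.

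#### 3.2.1 An Auxiliary Family of Systems

The distance to a single solution is a poor Lyapunov function. It has a kink wherever a coordinate of $M$ crosses that solution, and at a kink noise creates a drift of order $N^{-1/2}$. We spread the kinks out by using a continuum of solutions, all driven by the same $A$.

Let $u$ be the uniform distribution on the states. For $\theta\in[0,1]$ define $m^\theta$ by
$$\dot m^\theta=f(m^\theta,A(t))+\sigma\theta u,\qquad m^\theta(0)=m_0+\theta w_0 .$$
For Theorem 1 we take $\sigma=0$ and $w_0=(m_0+u)/2$. For Theorem 2 we take $\sigma=1$ and $w_0=u$. In both cases the member $\theta=0$ is $\phi(A)$. Set
$$\Phi(k)=\int_0^1\big\|\big(M(k)-m^\theta(k/N)\big)^+\big\|\,d\theta .$$

Let $p_j(k)$ be the conditional probability, given $\mathcal F_k$, that $M_j$ changes at step $k$. Let $\lambda_j(k)$ be the larger, over the two signs, of the Lebesgue measure of
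$$\big\{\theta\in[0,1]:\ m_j^\theta((k+1)/N)\text{ lies between }M_j(k)\text{ and }M_j(k)\pm1/N\big\}.$$

**Lemma 6.** *Under (A1) and (A2), $\Phi(0)=0$ and $\Delta(k)^2\le8(1+\sigma T)\Phi(k)$ for $k\le H$. Moreover, for $k<H$,*
$$\mathbb E[\Phi(k+1)\mid\mathcal F_k]\le\Phi(k)+\frac2{N^2}+\frac1N\sum_jp_j(k)\lambda_j(k).$$

#### 3.2.2 Separation of the Auxiliary Systems

To make $\lambda_j$ small, the solutions $m^\theta$ must stay apart at the states that hold mass. The next result is the main technical step. It says that mass added in proportion to the load remains spread in proportion to the load, up to a constant, whatever the controller does.

**Theorem 7 (Harnack inequality).** *Assume (A1) and (A3). Let $m$ be a nonnegative solution of (1) of total mass $\mu$, for any action function $\alpha$. Let $w$ solve the linearized equation*
$$\dot w=\sum_{i\ne j}g'_{ij}(m_i,\alpha(t))\,w_i\,(e_j-e_i).\tag{3}$$
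*If $w(0)\ge m(0)$, then $w(t)\ge e^{-L\mu}m(t)$ for all $t\ge0$.*

No such bound holds under (A2) alone. A saturated server keeps sending mass downstream, but it passes on none of the added mass.

#### 3.2.3 Putting Things Together

By Theorem 7, $\lambda_j$ is at most of order $1/(NM_j)$. It remains to bound the accumulated ratio of the traffic through $j$ to the load of $j$. For outgoing traffic this ratio is at most $1$. For incoming traffic it can be large, but only while $\log M_j$ is increasing, so the excess telescopes. This gives $\mathbb E\,\Phi=O(S(1+T)/N)$, from which Theorem 1 follows.

## 4 Applications

### 4.1 Planning over Long Horizons

Suppose $g_{ij}(x,a)=q_{ij}(a)\gamma_i(x)$, where $q(a)$ is a substochastic routing matrix, continuous in $a$. Assumptions (A1) and (A3) on the throughputs hold if each $\gamma_i$ is $C^2$ with $\gamma_i(0)=0$ and $0<\gamma_i'\le1$. For instance, $\gamma_i(x)=\kappa x/(\kappa+x)$ gives $L=2/\kappa$. The routing may be reducible and may have absorbing states. By Corollary 3, one can solve the limiting problem once and apply its solution without any observation. The loss per unit of time vanishes whenever $T=o(N)$.

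The same estimate handles weak discounting. Section 5.3 shows that, under (A3),
$$\mathbb E\|M(\lfloor Nt\rfloor)-\phi_t(A)\|\le30e^L\sqrt{S(1+t)/N}.$$
If rewards are averaged with the weight $\beta e^{-\beta t}$ on $[0,\infty)$, Jensen's inequality gives Corollary 3 with $B=30e^L\sqrt{S(1+1/\beta)/N}$. Open-loop control is therefore asymptotically optimal as soon as $\beta N\to\infty$.

### 4.2 Examples

#### 4.2.1 A Ratchet

There are two reservoirs, $+$ and $-$, and $2d$ buffers $(l,+)$ and $(l,-)$, for $1\le l\le d$. An action consists of signs $s\in\{\pm1\}^d$ and a valve setting $\nu\in[0,1]$. The links are as follows.

- Each reservoir feeds each buffer with throughput $\nu\gamma(x)/(2d)$.
- The buffer $(l,\epsilon)$ feeds the reservoir of sign $\epsilon s_l$ with throughput $x$.

Initially each reservoir holds half of the objects. The reward is $r(m)=m_+-m_-$.

For every action, reversing the signs of all states leaves the dynamics unchanged and turns $r$ into $-r$. Hence $V^N_\alpha=0$ and $r(\phi_t(\alpha))=0$ for all $\alpha$ and $t$. A controller who observes the buffers, however, can direct the fuller buffer of each pair to the reservoir $+$.

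Part 1 of Theorem 5 uses $\gamma(x)=x$. An excess in the reservoir $+$ then leaks back, and the controller limits the leak by opening the valve only to order $1/T$.

Part 2 uses $d=1$ and the saturating throughput
$$\gamma(x)=x-2x^2\ \ (x\le1/4),\qquad\gamma(x)=1/8\ \ (x\ge1/4).$$
There is then no leak as long as both reservoirs are saturated.

#### 4.2.2 Two Congested Servers

There are two states, $+$ and $-$, with the same initial condition and reward as above. Each feeds the other with throughput $\nu xe^{-5x}$, where $\nu\in[0,1]$ is the action. By symmetry, $V^N_\alpha=v_\alpha=0$. Near the balanced state the fuller server is the slower one, so fluctuations are amplified. This example gives part 3 of Theorem 5.

## 5 Proofs

### 5.1 Proof of Theorem 7

Let $b(x)=\int_0^xe^{Ly}dy$ and $\tilde w=e^{L\mu}w$. For a set $U$ of states write $m(U)=\sum_{i\in U}m_i$, and similarly $\tilde w(U)$. Define
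$$D_U=\tilde w(U)-b(m(U)),\qquad D=\min_UD_U .$$
Since $b(x)\le e^{L\mu}x$ on $[0,\mu]$, we have $D(0)\ge0$. We show that $D$ is nondecreasing.

The functions $D$ and $D_U$ are locally Lipschitz, so at almost every time they are all differentiable. Fix such a time and a minimizing set $U$. The nonnegative function $D_U-D$ vanishes at that time, so $\dot D=\dot D_U$. With $s=m(U)$,
$$\dot D_U=\sum_{i\notin U,\,j\in U}c_{ij}-\sum_{i\in U,\,j\notin U}c_{ij},\qquad c_{ij}=g'_{ij}(m_i)\tilde w_i-b'(s)g_{ij}(m_i),$$
where the action is omitted from the notation.

Comparing $U$ with the sets obtained by adding or removing one state gives
$$\tilde w_i\ge b(s+m_i)-b(s)=b'(s)\int_0^{m_i}e^{Ly}dy\qquad(i\notin U),$$
$$\tilde w_i\le b(s)-b(s-m_i)=b'(s)\int_0^{m_i}e^{-Ly}dy\qquad(i\in U).$$
On the other hand, $g_{ij}(x)=\int_0^xg'_{ij}(x-y)\,dy$, so (A3) gives
$$g'_{ij}(x)\int_0^xe^{-Ly}dy\ \le\ g_{ij}(x)\ \le\ g'_{ij}(x)\int_0^xe^{Ly}dy .$$
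Hence $c_{ij}\ge0$ for $i\notin U$ and $c_{ij}\le0$ for $i\in U$. It follows that $\dot D\ge0$.

Thus $D\ge0$ at all times. Taking $U=\{j\}$ yields $\tilde w_j\ge b(m_j)\ge m_j$. ∎

### 5.2 Proof of Lemma 6

The derivative $w^\theta=\partial_\theta m^\theta$ starts at $w_0$ and solves (3) along $m^\theta$, with the additional source $\sigma u$. The right side of (3) is $w$ times a rate matrix with exit rates at most $1$. So $w^\theta\ge0$ and $\dot w^\theta_j\ge-w^\theta_j+\sigma/S$, which gives
$$w_j^\theta(t)\ge\frac{e^{-t}}{2S}\quad(\sigma=0),\qquad w_j^\theta(t)\ge\frac1S\quad(\sigma=1).\tag{4}$$
In particular $m^\theta$ increases with $\theta$, and $\Phi(0)=0$.

Comparing total masses gives $\|m^\theta(t)-\phi_t(A)\|=\theta(1+\sigma t)$. Also $\|(M(k)-\phi_{k/N}(A))^+\|=\Delta(k)/2\le1$. Therefore
$$\Phi(k)\ge\int_0^1\Big(\frac{\Delta(k)}2-\theta(1+\sigma T)\Big)^+d\theta=\frac{\Delta(k)^2}{8(1+\sigma T)} .$$

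For the last assertion, condition on $\mathcal F_k$. Put $x=M(k)$, $x'=M(k+1)$ and $y^\theta=m^\theta((k+1)/N)$, and note that $y^\theta$ is $\mathcal F_k$-measurable. Then
$$\Phi(k+1)=\sum_jh_j(x'_j),\qquad h_j(z)=\int_0^1(z-y_j^\theta)^+d\theta .$$
Each $h_j$ is convex and $1$-Lipschitz. By (4) it is $C^1$, and $h_j'(z)$ is the measure of $\{\theta:y^\theta_j<z\}$.

Let $x(t)$ solve (1) on $I_k$, driven by $A$ and started at $x$, and let $\hat x$ be its final value. The difference $z=x(t)-m^\theta(t)$ satisfies $\dot z=z\tilde Q(t)-\sigma\theta u$. The off-diagonal entries of $\tilde Q(t)$ are difference quotients of the $g_{ij}$, so it is a rate matrix by (A2). Hence $\hat x-y^\theta\le(x-m^\theta(k/N))P$ for some stochastic matrix $P$. Taking positive parts and integrating in $\theta$ gives $\sum_jh_j(\hat x_j)\le\Phi(k)$. By (2), the conditional mean $\bar x=\mathbb E[x'\mid\mathcal F_k]$ then satisfies
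$$\sum_jh_j(\bar x_j)\le\Phi(k)+2/N^2 .$$

Finally, convexity gives $h_j(\bar x_j)\ge h_j(x_j)+h_j'(x_j)(\bar x_j-x_j)$. Thus
$$\mathbb E[h_j(x'_j)\mid\mathcal F_k]-h_j(\bar x_j)\le\mathbb E\big[h_j(x'_j)-h_j(x_j)-h_j'(x_j)(x'_j-x_j)\mid\mathcal F_k\big].$$
The expression inside the last expectation is zero if $x'_j=x_j$. Otherwise $x'_j=x_j\pm1/N$, and it is at most $|h_j'(x_j')-h_j'(x_j)|/N\le\lambda_j(k)/N$. Summing over $j$ completes the proof. ∎

### 5.3 Proof of Theorems 1 and 2 and Corollary 3

Stop $\Phi$ at the first $k$ with $\Delta(k)\ge\varepsilon$, or at $H$ if there is none. Lemma 6 gives
$$\mathbb P\Big(\max_{k\le H}\Delta(k)\ge\varepsilon\Big)\le\frac{8(1+\sigma T)}{N\varepsilon^2}\Big(2T+\mathbb E\sum_{k<H}\sum_jp_j(k)\lambda_j(k)\Big).\tag{5}$$

*Theorem 2.* Here $\sigma=1$. By (4), $\lambda_j(k)\le S/N$. Also $\sum_jp_j(k)\le2$. The last factor in (5) is therefore at most $2T+2ST\le3ST$. ∎

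*Theorem 1.* Here $\sigma=0$. The solution $m^\theta$ has mass at most $2$, and $m^\theta(0)\le3w_0$. Theorem 7, applied to $3w^\theta$ for each realization of $A$, gives $m^\theta\le3e^{2L}w^\theta$. Together with (4), this yields
$$m^\theta_j(t)+e^{-t}/S\le5e^{2L}\,\partial_\theta m_j^\theta(t).\tag{6}$$

Set $\zeta_k=1+Ne^{-k/N}/S$. Fix $j$ and $k$, and write $n=NM_j(k)$ and $z=n+\zeta_{k+1}$. On either of the two intervals of $\theta$ that define $\lambda_j(k)$, the quantity $Nm_j^\theta((k+1)/N)$ is at least $n-1$ and varies by at most $1$. By (6), its derivative in $\theta$ is at least $(z-2)/(5e^{2L})$ there. So $\lambda_j(k)(z-2)\le5e^{2L}$. Since $\lambda_j(k)\le1$, we obtain
$$\lambda_j(k)\le\frac{8e^{2L}}{z+1}.\tag{7}$$

Next let $Y_j(k)=\log(NM_j(k)+\zeta_k)$. Since $\zeta_{k+1}\ge e^{-1/N}\zeta_k$, we have $\log z\ge Y_j(k)-1/N$. Split $p_j(k)=p^++p^-$ according to whether $M_j$ increases or decreases. Then
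$$\mathbb E[Y_j(k+1)\mid\mathcal F_k]-\log z=p^+\log\Big(1+\frac1z\Big)+p^-\log\Big(1-\frac1z\Big)\ge\frac{p^+}{z+1}-\frac{p^-}{z-1}.$$
By (A1), $p^-\le n/N<(z-1)/N$. Hence
$$\frac{p_j(k)}{z+1}\le\mathbb E[Y_j(k+1)-Y_j(k)\mid\mathcal F_k]+\frac3N .\tag{8}$$

We have $\sum_jY_j(0)\ge S\log\zeta_0$. By concavity, $\sum_jY_j(H)\le S\log(N/S+\zeta_H)\le S\log(2\zeta_0)$. Summing (8) over $j$ and $k$ and using (7) gives
$$\mathbb E\sum_{k<H}\sum_jp_j(k)\lambda_j(k)\le8e^{2L}S(\log2+3T).$$
The last factor in (5) is thus at most $25e^{2L}S(1+T)$. ∎

*Corollary 3.* A nonnegative variable whose tail is bounded by $b/\varepsilon^2$ has mean at most $2\sqrt b$. Moreover, $\phi$ moves by at most $2/N$ during a slot. Theorems 1 and 2 therefore give
$$\mathbb E\|M(\lfloor Nt\rfloor)-\phi_t(A)\|\le B\qquad(t\le T),\tag{9}$$
and the same argument allows $T$ to be replaced by $t$ in $B$. Since $r$ is $1$-Lipschitz, $|V^N_\pi-\mathbb E\,v_A|\le B$.

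As $v_A\le v_*$ for every realization, it follows that $V^N_*\le v_*+B$. Taking $A=\alpha$ gives $V^N_*\geq V^N_\alpha\ge v_\alpha-B$. These two inequalities imply the remaining claims. ∎

### 5.4 Proof of Theorem 4

Since $|r|\le1$, we may assume that $y=(1+T)\log K/N$ is less than $1/36$. Then $N>2$, and
$$x:=(\log2+2T\log K)/N\le2y<1/8 .$$

Put $Q_k=N\int_{I_k}Q(A(t))\,dt$ and $P_k=\mathrm{Id}+Q_k/N$. The vectors $D_k=M(k+1)-M(k)P_k$ are martingale differences. Fix $\ell\le H$ and let $\bar m=m_0P_0\cdots P_{\ell-1}$. Then
$$M(\ell)-\bar m=\sum_{k<\ell}D_kP_{k+1}\cdots P_{\ell-1}.$$
This sum is not a martingale, because the later matrices depend on $D_k$. We replace their product by a sampled product that has few possible values.

*Sampling.* Mark each $k<\ell$ independently with probability $2/N$, independently of the controlled trajectory. Let $\Theta$ be the set of marks. Given $\Theta$ and the trajectory, choose matrices $R_k$ independently, as follows. If $k\notin\Theta$, then $R_k=0$. If $k\in\Theta$, then $R_k$ is one of the $K$ matrices of (A4), drawn with mean $Q_k$.

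Given the trajectory alone, the stochastic matrices $B_k=\mathrm{Id}+R_k/2$ are independent, with means $P_k$. Define column vectors by $\psi_\ell=\rho/2$ and $\psi_k=B_k\psi_{k+1}$. Their entries lie in $[-\frac12,\frac12]$.

For a rate matrix $R$ and a vector $v$, let $\Gamma(R,v)_i=\sum_{j\ne i}R_{ij}(v_j-v_i)^2$. For a sequence $\chi=(\chi_k)$ of vectors, let
$$Z(\chi)=\sum_{k<\ell}\langle D_k,\chi_{k+1}\rangle,\qquad W(\chi)=\frac1N\sum_{k<\ell}\langle M(k),\Gamma(Q_k,\chi_{k+1})\rangle .$$
The conditional mean of $Z(\psi)$ given the trajectory is $\frac12\langle M(\ell)-\bar m,\rho\rangle$. So
$$\mathbb E|\langle M(\ell)-\bar m,\rho\rangle|\le2\,\mathbb E|Z(\psi)|.\tag{10}$$

*A union bound.* Let $\chi$ be deterministic, with entries in $[-\frac12,\frac12]$. The variable $N\langle M(k+1)-M(k),\chi_{k+1}\rangle$ lies in $[-1,1]$, and its conditional second moment is $\langle M(k),\Gamma(Q_k,\chi_{k+1})\rangle$. Since $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives
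$$\mathbb E\exp\big(N\eta Z(\chi)-N\eta^2W(\chi)\big)\le1\qquad(|\eta|\le1).$$
This also holds conditionally on $\Theta$, by independence.

Each of the sequences $\psi$ and $\psi^2$ belongs to a list of at most $K^{|\Theta|}$ sequences determined by $\Theta$. Sum the last inequality over the list and over the two signs of $\eta$, and apply Jensen's inequality. Since $\mathbb E|\Theta|\le2T$, we obtain
$$\mathbb E|Z(\chi)|\le\eta\,\mathbb EW(\chi)+x/\eta\qquad\text{for }\chi\in\{\psi,\psi^2\},\ 0<\eta\le1.\tag{11}$$

*The variance.* If $R$ has exit rates at most $1$, then $(Rv)^2\le\Gamma(R,v)$. Hence
$$B_k(v^2)-(B_kv)^2=\tfrac12\Gamma(R_k,v)-\tfrac14(R_kv)^2\ge\tfrac14\Gamma(R_k,v).$$
Given the trajectory, $R_k$ is independent of $\psi_{k+1}$ and has mean $2Q_k/N$. Therefore
$$\begin{aligned}\mathbb EW(\psi)&=\tfrac12\,\mathbb E\sum_{k<\ell}\langle M(k),\Gamma(R_k,\psi_{k+1})\rangle\\&\le2\,\mathbb E\sum_{k<\ell}\big(\langle M(k)P_k,\psi_{k+1}^2\rangle-\langle M(k),\psi_k^2\rangle\big)\\&=2\,\mathbb E\big[\langle M(\ell),\psi_\ell^2\rangle-\langle m_0,\psi_0^2\rangle-Z(\psi^2)\big]\\&\le\tfrac12+2\,\mathbb E|Z(\psi^2)| .\end{aligned}$$
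Squaring is $1$-Lipschitz on $[-\frac12,\frac12]$, so $W(\psi^2)\le W(\psi)$. Applying (11) to $\psi^2$ with $\eta=1/4$ now gives $\mathbb EW(\psi)\le1+16x\le3$. Applying it to $\psi$ with $\eta=\sqrt x$ gives $\mathbb E|Z(\psi)|\le4\sqrt x$.

*Conclusion.* Stochastic matrices do not increase the norm, so (2) gives $\|\bar m-\phi_{\ell/N}(A)\|\le2T/N$. By (10), for $t\in I_\ell\cap[0,T]$,
$$\mathbb E|\langle M(\ell)-\phi_t(A),\rho\rangle|\le8\sqrt x+\frac{2(1+T)}N\le8\sqrt{2y}+\frac{2y}{\log2}\le12\sqrt y .$$
The proof ends as that of Corollary 3. ∎

### 5.5 Proof of Theorem 5

Write $X(k)=M_+(k)-M_-(k)$. By Section 4.2, it suffices in each case to find a policy for which $\frac1H\sum_{k<H}\mathbb EX(k)$ satisfies the stated bound.

**A policy for the ratchet.** Let $D_l=M_{(l,+)}-M_{(l,-)}$ and $G=\sum_l|D_l|$. We always choose $s_l$ so that $s_lD_l=|D_l|$. Then
$$\mathbb E[X(k+1)-X(k)\mid\mathcal F_k]=\frac1N\Big(G(k)-\nu\big[\gamma(M_+(k))-\gamma(M_-(k))\big]\Big).\tag{12}$$
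In particular, $X$ is a submartingale once the valve is shut.

Fix an integer $n_0$ with $d\le n_0\le N/8$, and let $n(k)$ be the number of objects in the buffers. We say that the controller *pumps* when it chooses $\nu$ so that
$$\nu\big[\gamma(M_+)+\gamma(M_-)\big]=(n_0-n)/N .$$
This keeps $n\le n_0$. It is feasible because both choices of $\gamma$ satisfy $\gamma(x)\ge x/8$, so the bracket is at least $(N-n)/(8N)\ge(n_0-n)/N$.

Suppose that the controller pumps forever. The buffer contents then evolve as the following urn with $n_0$ tokens, all initially idle. At each step, with probability $n_0/N$, a uniformly chosen token is switched. An idle token goes to a uniformly chosen buffer, and a token in a buffer becomes idle. Hence
$$\mathbb En(k)=\frac{n_0}2\big(1-(1-2/N)^k\big)\ge\frac{n_0}6\qquad(k\ge N/4).$$

Given $n(k)=n$, the tokens that are not idle occupy independent uniform buffers. So $ND_l$ has second moment $\mu=n/d$ and fourth moment at most $\mu+3\mu^2$. By Hölder's inequality, its mean absolute value is at least $\mu/\sqrt{1+3\mu}$. Since $1+3\mu\le4n_0/d$, we obtain
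$$\mathbb EG(k)\ge\frac{\sqrt{dn_0}}{12N}\qquad(k\ge N/4).\tag{13}$$

Below, $\delta\le1/16$ is a small constant, and $C_1,C_2$ are absolute constants that do not depend on it. We pump for at most $H_1=NT_1$ steps, where $8\le N/2\le H_1\le H/2$. At least a third of the steps $k<H_1$ then satisfy $k\geq N/4$.

**Part 1.** Assume $N\ge d/\delta$, and set
$$H_1=\lfloor\min(H/2,\ \delta N^2/d)\rfloor,\qquad n_0=\lfloor\delta N/T_1\rfloor .$$
Then $d\le n_0\le N/8$ and $n_0\ge\delta N/(2T_1)$. Pump for $H_1$ steps, then shut the valve. By (13), the expected gain in (12) during pumping is
$$a_1:=\frac1N\sum_{k<H_1}\mathbb EG(k)\ge\frac1{36}\sqrt{\frac{\delta dT_1}{2N}} .$$

Since $\gamma(x)=x$, we have $\nu=(n_0-n)/(N-n)\le n_0/N$. Since $r(\phi_t(A))=0$, we have $|X(k)|\le\Delta(k)$. Using (9) with $L=0$ and horizon $T_1$, the expected leak is at most
$$a_2:=\frac1N\sum_{k<H_1}\frac{n_0}N\,\mathbb E|X(k)|\le C_1\delta\sqrt{\frac{dT_1}N}.$$

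By (12), $\mathbb EX(k)\ge-a_2$ for all $k$, and $\mathbb EX(k)\ge a_1-a_2$ for $k\ge H_1$. The value of the policy is therefore at least $a_1/2-a_2$. For a sufficiently small absolute $\delta$, this is at least a positive constant times $\sqrt{dT_1/N}$. The claim follows because $T_1\ge\frac12\min(T/2,\delta N/d)$.

**Part 2.** Assume $N\ge\delta^{-2}$, and set
$$d=1,\qquad n_0=\lfloor N/8\rfloor,\qquad H_1=\lfloor\min(H/2,\ \delta N^{3/2})\rfloor .$$
Pump until $\tau=\min\big(H_1,\inf\{k:|X(k)|\ge1/4\}\big)$, then shut the valve. Before $\tau$, both reservoirs have load at least $(7/8-1/4)/2>1/4$, so the leak in (12) vanishes. Thus $\mathbb EX(k)\ge0$ for all $k$, and
$$\mathbb EX(k)\ge\frac1N\sum_{i<H_1}\mathbb E\big[G(i)\mathbf 1_{i<\tau}\big]\qquad(k\ge H_1).$$

The right side can be computed for the process that pumps forever. For that process $\mathbb EG(i)^2\le n_0/N^2$. Since $|X|\le\Delta$, Theorem 2 gives $\mathbb P(\tau<H_1)\le C_2\delta^2$. Choose $\delta$ so that this is at most $24^{-2}$. By (13) and the Cauchy–Schwarz inequality,
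$$\mathbb E\big[G(i)\mathbf 1_{i<\tau}\big]\ge\frac{\sqrt{n_0}}{24N}\qquad(N/4\le i<H_1).$$
The value is at least $T_1\sqrt{n_0}/(144N)$, which is at least $c\min\{1,T/\sqrt N\}$.

**Part 3.** Let $\gamma(x)=xe^{-5x}$, $Y=NX/2$ and $J=\lfloor N/8\rfloor$. Use $\nu=1$ until the first time $\tau$ at which $Y\in\{-J,2J\}$, and $\nu=0$ afterwards.

With $\nu=1$, $|Y|$ is a birth and death chain. From $z\ge1$ it goes up with probability $p_z=\gamma(\frac12-\frac zN)$ and down with probability $q_z=\gamma(\frac12+\frac zN)$. Also $p_0=2\gamma(\frac12)$. For $z\le2J$, the $p_z$ are bounded below by a positive constant. Since $(\log\gamma)'\le-1$ on $[\frac14,\frac34]$, we have $q_z/p_z\le e^{-2z/N}$ for $1\le z\le 2J$.

For $z<2J$, the mean passage time from $z$ to $z+1$ is
$$\sum_{i=0}^z\frac1{p_i}\prod_{l=i+1}^z\frac{q_l}{p_l}=O\Big(\sum_{i=0}^ze^{-(z-i)(z+1)/N}\Big)=O\Big(\frac N{z+1}\Big).$$
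Since $\tau$ is at most the time that $|Y|$ takes to reach $2J$, we get $\mathbb E\tau=O(N\log N)$.

By symmetry, $Y$ reaches $J$ before $-J$ with probability $1/2$. From $J$, the probability of reaching $0$ before $2J$ is at most
$$\sum_{z=J}^{2J-1}\prod_{l=1}^z\frac{q_l}{p_l}\le Je^{-J^2/N}=o(1).$$
Hence $\mathbb P(Y(\tau)=2J)\ge\frac12-o(1)$, and $\mathbb EX(\tau)\ge\frac18-o(1)$. The value of the policy is at least $\mathbb EX(\tau)-2\,\mathbb E\tau/H$. This is at least $1/10$ when $N\ge C$ and $T\ge C\log N$, for $C$ large enough. ∎

## 6 Conclusion and Perspectives

For load-dependent networks, the worst-case time over which feedback can be dispensed with is $\log N$, $\sqrt N$ or $N$, according to the monotonicity of the throughputs. Part 1 of Theorem 5 also shows that the limits $N\to\infty$ and $T\to\infty$ need not commute, even for independent objects with four states.

Our thresholds concern classes of networks. A particular network may do much better, and we do not know how to read its own threshold from its throughputs. We have also not determined the best dependence on $L$ in Theorem 1.

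Another question concerns throughputs that also depend on the load of the destination, as in networks with blocking or load balancing. The proof of Theorem 7 uses the fact that a throughput depends only on the load at its origin. A Harnack inequality for these wider classes would be the main step in extending the linear horizon to them.
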